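# Distributed Off-Policy Actor-Critic with Compatible Critics: Overshoot of the Optimal Policy and a Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the actor of a policy consensus method goes when its compatible critics are learned by temporal differences under a fixed behavior policy. We show that its stationary points solve a linear equation determined by the behavior policy. If the critic's baseline is exact, or contains the products of the policy features, then either every policy is stationary or none is. In the latter case the motion can still be useful. With orthonormal features and a start at the mean of the behavior policy, the actor traces a path of regularized Q-learning solutions. For single-input linear quadratic regulators, and for multi-input problems with action-affine transitions and an interior optimum, it passes exactly through the globally optimal policy at an explicit finite time and does not stop. For the regulator, it then destabilizes the plant. We give a stopping rule that uses one additional consensus variable and returns an $O(1/T)$-optimal policy from $O(T)$ samples.

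## I. INTRODUCTION

Deterministic policy gradient methods need the derivative of the action value function with respect to the action. The usual way to obtain it is the compatible critic of Silver et al. [2], which is affine in the action. This critic gives the correct update when it is fitted to the true derivative. In practice it is fitted by temporal difference (TD) learning, and [2] notes that the two fits need not agree.

The policy consensus method of Zhang and Zavlanos [1] gives every agent such a critic for its private task. Since the agents hold different copies of the policy, they all act under one behavior policy that never changes. The analysis in [1] assumes bounded iterates and treats the limit of each critic as exact. Here we compute this limit and determine where it takes the actor.

Later analyses leave this question open. The work in [3] proves convergence to the equilibria of a projected ODE, without identifying them. The finite-time bounds in [4], [5] hold up to an additive term for the error of the TD solution. Counterexamples for off-policy actor-critic methods are given in [6], [7], but they concern stochastic policies and use features that cannot represent the solution. Inaccurate action derivatives motivate [8], and failures on fixed data are observed in [9].

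We determine the stationary set for every Markov decision process, and we show that divergence occurs even when the optimal policy and its value function are exactly representable. We then solve the dynamics for two classes of problems. In these classes the critic error does not vanish, so the bounds of the type in [4], [5] leave an error floor. Nevertheless, the same actor and critic, stopped at the right time, have none.

The closest result to our description of the trajectory is the central path property of Müller and Cayci [10], which builds on [11]. There, the natural policy gradient flow with exact values passes through entropy-regularized optima and approaches the optimum as $t\to\infty$. We borrow the idea of integrating the update along the flow. In our setting the critic is misspecified, and as a result the regularization weight crosses zero in finite time and becomes negative.

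Section II recalls the method. Section III states the problem and the stopping rule. Section IV contains the analysis, Section V an example, and Section VI the conclusions.

## II. PRELIMINARIES

### A. The Reinforcement Learning Problem

A network of $N$ agents observes a state $s$ and a joint action $a\in\mathcal A\subseteq\mathbb R^m$. Agent $i$ has a private reward $r_i(s,a)$, the team reward is $r=\frac1N\sum_i r_i$, and the discount factor is $\gamma\in(0,1)$. We write $PV(s,a)=\mathbb E[V(s')\mid s,a]$.

The policies are $\pi_\theta(s)=\phi(s)^T\theta$, with $\phi(s)\in\mathbb R^{n\times m}$. A fixed behavior policy $\beta$ has stationary state distribution $\rho$. The objective $J(\theta)$ is the discounted team return of $\pi_\theta$ from $s\sim\rho$. Unless a trajectory or an algorithm is involved, expectations are over a stationary transition $(s,a,s')$ of $\beta$.

### B. Actor Critic Method

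The compatible critic is $\psi_\theta^Tw+f(s)^Tv$, where $\psi_\theta=\phi(s)(a-\pi_\theta(s))$. The second term is the baseline of [2]. Let $\mathcal V$ be the span of the entries of $f$. The critic in [1] is written without a baseline, which is the case $\mathcal V=\{0\}$.

Since $\psi_\theta$ vanishes at $a=\pi_\theta(s)$, the TD error of agent $i$ is
$$\delta_i=r_i+\gamma f(s')^Tv-f(s)^Tv-\psi_\theta^Tw .$$
TD, gradient TD and least-squares TD all aim to solve
$$\mathbb E[f\,\delta_i]=0,\qquad \mathbb E[\psi_\theta\,\delta_i]=0. \tag{1}$$
Given critic outputs $w_j(k)$, the actors perform the update
$$\theta_i(k+1)=\sum_j [W_k]_{ij}\Big(\theta_j(k)+\alpha_k\,\phi(s_k)\phi(s_k)^Tw_j(k)\Big), \tag{2}$$
with deterministic step sizes and initial values.

**Assumption II.1.** The variables $\phi(s),f(s),a,r_i$ have finite moments of all orders. The matrices $G=\mathbb E[\phi\phi^T]$ and $\mathbb E[ff^T]$ are positive definite.

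**Assumption II.2.** Let $\mathcal F_k$ be the history up to and including the critic outputs of round $k$. Given $\mathcal F_k$, the state $s_k$ has law $\rho$ and is independent of $W_k$. The matrix $W_k$ is nonnegative and row stochastic, $\mathbb E[W_k\mid\mathcal F_k]$ is column stochastic, and
$$\big\|\mathbb E[W_k^T(I-\tfrac1N\mathbf 1\mathbf 1^T)W_k\mid\mathcal F_k]\big\|\le\rho_W<1.$$

The network conditions are those of [1], [12]. Sampling $s_k$ from $\rho$ idealizes the long critic phases between actor updates in [1].

## III. PROBLEM FORMULATION

Let $\Theta$ be the open set of parameters for which (1) has a unique solution, and let $\chi_i(\theta)$ be the $w$-part of that solution. By linearity, $\chi=\frac1N\sum_i\chi_i$ is the solution for the team reward. We denote the corresponding TD error by $\delta$. The mean dynamics of (2) are
$$\dot\theta=G\chi(\theta),\qquad\theta\in\Theta. \tag{3}$$
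We want to find the stationary set $\Lambda$ and the trajectories of (3). For the trajectories we use two further assumptions.

**Assumption III.1.** (a) $G=I$. (b) $\mathcal V$ contains the constants and the entries of $\phi\phi^T$.

Part (a) is obtained by orthonormalizing the features. It is unnecessary for the natural actor of [2], which replaces $\phi(s_k)\phi(s_k)^T$ in (2) by $I$. Part (b) holds for tabular baselines, and for linear policies with quadratic baselines. It implies that, for every $\theta$, the entries of $f$ and $\psi_\theta$ span the same space
$$\mathcal L=\operatorname{span}\{f(s),\ \phi(s)a\}.$$

**Assumption III.2.** The behavior policy is $a=\pi_{\theta^\beta}(s)+\xi$. The noise $\xi$ is symmetric and independent of $s$, with $\mathbb E[\xi\xi^T]\succ0$ and $\nu=\operatorname{Var}|\xi|^2>0$. All actors start at $\theta^\beta$.

An example is zero initialization with Gaussian exploration. We also use $\xi$ for the function $a-\pi_{\theta^\beta}(s)$, and we define
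$$r^\lambda=r-\tfrac\lambda2|\xi|^2,\qquad q=|\xi|^2-\mathbb E|\xi|^2 .$$
By independence and symmetry, $q$ is orthogonal to $\mathcal L$.

The stopping rule measures the curvature in the action that is left in the TD error. At the solution of (1), set
$$h_i(\theta)=-\tfrac2\nu\,\mathbb E[q\,\delta_i],\qquad h=\tfrac1N\sum_ih_i,\qquad c(t)=\int_0^th(\theta(\tau))\,d\tau . \tag{4}$$
We call $c$ the *clock*. The rule is to stop when the clock reaches one.

> **Algorithm 1: Policy consensus with a clock**
>
> 1. Observe $T$ independent stationary transitions. Agent $i$ defines $\hat\chi_i(\theta)$ and $\hat h_i(\theta)$ by replacing the expectations in (1) and (4) with sample means. Both are zero if the resulting system is singular.
> 2. Set $\theta_i(0)=\theta^\beta$, $c_i(0)=0$ and $\alpha_k=1/T$.
> 3. In round $k$, perform (2) with $w_j(k)=\hat\chi_j(\theta_j(k))$, and set $c_i(k+1)=\sum_j[W_k]_{ij}\big(c_j(k)+\alpha_k\hat h_j(\theta_j(k))\big)$.
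> 4. Agent $i$ outputs $\hat\theta_i=\theta_i(k)$ at the first $k$ with $c_i(k)\ge1$, and continues to take part in step 3.

As in [1], neither rewards nor critic parameters are transmitted.

## IV. CONVERGENCE ANALYSIS

Assumptions II.1 and II.2 hold throughout. We first analyze (3) and then return to the stochastic recursion.

Let $\Sigma=\mathbb E[f(s)(f(s)-\gamma f(s'))^T]$. Stationarity and the Cauchy–Schwarz inequality give $v^T\Sigma v\ge(1-\gamma)\mathbb E(f^Tv)^2$, so $\Sigma$ is invertible. For a function $g(s,a)$, define
$$\mathcal Dg=g+(\gamma f(s')-f(s))^T\Sigma^{-1}\mathbb E[fg].$$
This is the TD error obtained by evaluating the *behavior* policy for the reward $g$. The operator $\mathcal D$ is linear, does not depend on $\theta$, and satisfies $\mathbb E[f\,\mathcal Dg]=0$. We apply it to vectors entrywise.

**Lemma IV.1.** Eliminating $v$ from (1) gives $M(\theta)w=b_i-C_i\theta$, where
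$$M(\theta)=\mathbb E[\psi_\theta\,\mathcal D\psi_\theta^T],\qquad b_i=\mathbb E[\phi a\,\mathcal Dr_i],\qquad C_i=\mathbb E[\phi\phi^T\mathcal Dr_i].$$

*Proof.* The first equation in (1) says that $v=\Sigma^{-1}\mathbb E[f(r_i-\psi_\theta^Tw)]$. Then $\delta_i=\mathcal D(r_i-\psi_\theta^Tw)$. Substitute this in the second equation and use $\psi_\theta=\phi a-\phi\phi^T\theta$. ∎

Let $b$ and $C$ be the averages of the $b_i$ and the $C_i$.

**Theorem IV.2.** The stationary set of (3) is $\Lambda=\{\theta\in\Theta: C\theta=b\}$. If $\mathcal V$ contains the team value function of $\beta$, or the entries of $\phi\phi^T$, then $C=0$. In that case $\Lambda$ is empty when $b\neq0$ and equals $\Theta$ when $b=0$.

*Proof.* By Lemma IV.1, $\Theta=\{\det M\ne0\}$ and $\chi=M^{-1}(b-C\theta)$. This gives $\Lambda$. If the value function $V^\beta$ of $\beta$ lies in $\mathcal V$, then $\mathcal Dr=r+\gamma V^\beta(s')-V^\beta(s)$. This has conditional mean zero given $s$, so $C=0$. If the entries of $\phi\phi^T$ lie in $\mathcal V$, then $C=0$ because $\mathbb E[f\,\mathcal Dr]=0$. ∎

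Thus $\Lambda$ consists of critical points of the quadratic function $\mathbb E[\mathcal Dr\,|a-\pi_\theta(s)|^2]$. This is a weighted regression of the behavior actions, of the kind used in [13], [14]. It does not involve the value of any target policy. Without a baseline $\mathcal Dr=r$, and it does not even involve $\gamma$.

A nearly exact baseline does not help. If $e_\beta$ is the $L^2$ norm of the Bellman residual $\mathbb E[\mathcal Dr\mid s]$, then $\|C\|\le e_\beta(\mathbb E\|\phi\|^4)^{1/2}$. Hence any stationary point has norm at least $|b|/\big(e_\beta(\mathbb E\|\phi\|^4)^{1/2}\big)$.

We next show that (3) can be integrated. Let $\mathcal Q$ be the span of $\mathcal L$ and $|a|^2$, and define the quadratic map
$$\Psi(\theta)=-\tfrac12\,\mathbb E\big[\phi a\;\mathcal D\big(|a-\pi_\theta(s)|^2\big)\big].$$

**Theorem IV.3.** Let Assumption III.1 hold, and let $\theta(t)$ solve (3).

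(a) The Jacobian of $\Psi$ is $M$, and $\Psi(\theta(t))=\Psi(\theta(0))+tb$.

(b) Let Assumption III.2 also hold. For $t>0$, put $\lambda=(1-c(t))/t$. There is $V\in\mathcal V$ such that
$$Q(s,a)=V(s)-\tfrac1{2t}|a-\pi_{\theta(t)}(s)|^2$$
belongs to $\mathcal Q$ and solves the projected Bellman optimality equation for $r^\lambda$:
$$\mathbb E\Big[g\cdot\big(r^\lambda+\gamma\max_{a'\in\mathbb R^m}Q(s',a')-Q(s,a)\big)\Big]=0\quad\text{for all }g\in\mathcal Q. \tag{5}$$

*Proof.* (a) We have
$$\nabla_\theta\tfrac12|a-\pi_\theta(s)|^2=-\psi_\theta . \tag{6}$$
So the Jacobian of $\Psi$ is $\mathbb E[\phi a\,\mathcal D\psi_\theta^T]$. The entries of $\phi a-\psi_\theta=\phi\phi^T\theta$ lie in $\mathcal V$, which is orthogonal to the range of $\mathcal D$. Hence the Jacobian equals $M(\theta)$. Finally, $M\dot\theta=b$ because $G=I$ and $C=0$.

(b) Fix a transition $(s,a,s')$ and integrate $\delta$ along the trajectory. Since $w=\dot\theta$, equation (6) gives
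$$Z:=\int_0^t\delta\,d\tau=tr+\gamma U(s')-U(s)+\tfrac12|a-\pi_{\theta(t)}(s)|^2-\tfrac12|\xi|^2,$$
where $U=f^T\int_0^tv\,d\tau\in\mathcal V$. By (1), $Z$ is orthogonal to $\mathcal L$. By (4), $\mathbb E[qZ]=-\nu c(t)/2$. Therefore $Z+\frac{c(t)}2q$ is orthogonal to $\mathcal L$ and to $q$, which together span $\mathcal Q$.

Define $V$ by $tV=U+c(t)\mathbb E|\xi|^2/(2(1-\gamma))$. Then $(Z+\frac{c(t)}2q)/t$ is exactly the Bellman error in (5). Expanding the square shows that $Q\in\mathcal Q$. ∎

The function $Q$ has the normalized advantage form of [15]. The critic has no curvature parameter, but elapsed training time supplies one. When the clock equals one, the actor is greedy for an exact Q-learning fixed point of the true reward.

We now give conditions under which this time is reached and the policy is globally optimal. Call a policy *admissible* if its actions lie in $\mathcal A$ and $\sum_k\gamma^k\mathbb E[|r(s_k,a_k)|+|a_k|^2+|f(s_k)|]$ is finite from every initial state.

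**Lemma IV.4.** Let Assumptions III.1 and III.2 hold, with $\theta^\beta\in\Theta$. Suppose that, on an interval $(\lambda_-,\infty)$ with $\lambda_-<0$, there is a $C^1$ map $\lambda\mapsto(V_\lambda,\vartheta_\lambda,H_\lambda)\in\mathcal V\times\Theta\times(0,\infty)$ such that $\pi_{\vartheta_\lambda}$ is admissible and
$$r^\lambda+\gamma PV_\lambda=V_\lambda(s)-\tfrac{H_\lambda}2|a-\pi_{\vartheta_\lambda}(s)|^2\quad\text{for all }(s,a). \tag{7}$$
Suppose also that $dH_\lambda/d\lambda>0$, and that $H_\lambda/\lambda\to1$ and $\vartheta_\lambda\to\theta^\beta$ as $\lambda\to\infty$. Put $t_*=1/H_0$. Then:

(a) $\theta(1/H_\lambda)=\vartheta_\lambda$, and this policy is optimal for $r^\lambda$ among admissible policies. In particular, $\theta(t_*)$ is optimal for $r$.

(b) The clock first reaches one at $t_*$, and $\dot c(t_*)>0$.

(c) Along this path, the return from every state is nondecreasing before $t_*$ and nonincreasing after $t_*$.

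*Proof.* Use $t=1/H_\lambda$ as the parameter. Multiply (7) by $t$ and differentiate in $t$. With $U=\frac d{dt}(tV_\lambda)$ and $\tilde h=-\frac d{dt}(t\lambda)$, equation (6) gives
$$r+\gamma PU-U-\psi_{\vartheta}^T\dot\vartheta=-\tfrac{\tilde h}2|\xi|^2 .$$
Adding a suitable constant to $U$ changes the right side to $-\frac{\tilde h}2q$, which is orthogonal to $\mathcal L$. This baseline and $w=\dot\vartheta$ therefore solve (1) for the team reward. By uniqueness, $\dot\vartheta=\chi(\vartheta)$ and $h(\vartheta)=\tilde h$.

As $t\downarrow0$, the curve tends to $\theta^\beta$, near which $\chi$ is smooth. So it is the solution of (3) from $\theta^\beta$. Since $t\lambda\to1$, we also get $c(t)=1-t\lambda$. As $d\lambda/dt<0$, this proves (b).

Summing (7) along a trajectory shows that the $r^\lambda$-return of an admissible policy from $s$ is
$$V_\lambda(s)-\tfrac{H_\lambda}2\sum_k\gamma^k\,\mathbb E|a_k-\pi_{\vartheta_\lambda}(s_k)|^2 . \tag{8}$$
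This completes (a).

For (c), fix an initial state. Let $u_\lambda$ and $d_\lambda$ be the expected discounted sums of $r$ and $\frac12|\xi|^2$ under $\pi_{\vartheta_\lambda}$. For $\lambda<\mu$, the optimality of the two policies gives
$$\lambda(d_\lambda-d_\mu)\le u_\lambda-u_\mu\le\mu(d_\lambda-d_\mu).$$
Hence $d_\lambda\ge d_\mu$. It follows that $u_\lambda\ge u_\mu$ if $\lambda\ge0$, and $u_\lambda\le u_\mu$ if $\mu\le0$. ∎

Our first application allows any number of inputs. It concerns linear Markov decision processes, in the sense of [16], with a quadratic cost of effort.

**Theorem IV.5.** Let Assumptions III.1 and III.2 hold, with $\mathcal A$ compact and convex and $\phi,f$ bounded. Suppose that:

- $r+\frac\kappa2|a|^2\in\mathcal L$ for some $\kappa>0$;
- $PV\in\mathcal L$ for every bounded measurable $V$;
- for each $\lambda\ge0$, the optimal policy for $r^\lambda$ takes its values in a compact subset of the interior of $\mathcal A$.

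Then Lemma IV.4 applies with $H_\lambda=\kappa+\lambda$. The actor is globally optimal at time $t_*=1/\kappa$.

*Proof.* The entries of $f$ and $\phi a$ are linearly independent in $L^2$. Indeed, if $f^Tx+a^T\phi^Ty=0$ almost surely, the conditional variance given $s$ shows that $y=0$, and then $x=0$.

For $V\in\mathcal V$ and $\lambda>-\kappa$, we can therefore write uniquely
$$r^\lambda+\gamma PV=f^Tx+a^T\phi^Ty-\tfrac{\kappa+\lambda}2|a|^2=\mathcal T_\lambda V(s)-\tfrac{\kappa+\lambda}2|a-\pi_\vartheta(s)|^2,$$
where $\vartheta=y/(\kappa+\lambda)$ and $\mathcal T_\lambda V\in\mathcal V$ depend smoothly on $(\lambda,V)$. The same formula holds for any bounded measurable $V$. Apply it to the optimal value function $V_\lambda$, for $\lambda\ge0$. The maximizer is interior, so $V_\lambda=\mathcal T_\lambda V_\lambda\in\mathcal V$ and (7) holds.

The derivative of $\mathcal T_\lambda$ at $V_\lambda$ is $U\mapsto\gamma PU(\cdot,\pi_{\vartheta_\lambda}(\cdot))$, a contraction in the supremum norm. The implicit function theorem gives a smooth branch of fixed points near each $\lambda\ge0$. Their maximizers still lie in $\mathcal A$, so they are the optimal value functions. This proves smoothness on some interval $(\lambda_-,\infty)$ with $\lambda_-<0$.

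For $\lambda\ge0$, the function $V_\lambda$ lies between the value of $\pi_{\theta^\beta}$ and $V_0$. Hence $y=\lambda\theta^\beta+O(1)$ and $\vartheta_\lambda\to\theta^\beta$.

It remains to show that $\theta\in\Theta$ whenever $\pi_\theta$ takes values in $\mathcal A$. Let $w$ and $V=f^Tv$ solve (1) with zero reward. The function $\gamma PV-V-\psi_\theta^Tw$ lies in $\mathcal L$ and is orthogonal to $\mathcal L$, so it vanishes identically. Setting $a=\pi_\theta(s)$ gives $\|V\|_\infty\le\gamma\|V\|_\infty$. Thus $V=0$, and then $w=0$. ∎

The first two hypotheses hold, with tabular features, in any finite-state system whose transition probabilities are affine in $a$ and whose reward is affine in $a$ apart from the effort cost. Resource networks in which $a$ perturbs the transfer probabilities on the links are an example. The third hypothesis then holds if $\theta^\beta=0$, the origin is interior to $\mathcal A$, and $\kappa$ is large enough. The time $t_*$ depends on neither the number of states nor $\gamma$.

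Our second application needs no interiority condition. Consider the regulator
$$s'=As+Ba+\omega,\qquad r=-\tfrac12(s^TSs+Ra^2),\qquad s\in\mathbb R^n,\ a\in\mathbb R.$$
Here $(A,B)$ is controllable, $S\succ0$, $R>0$, and $\omega$ is independent, centered, nondegenerate Gaussian noise. Take $\phi(s)=s$, and let $\mathcal V$ be spanned by the constants and the quadratic forms. Assume that $A+B(\theta^\beta)^T$ is Schur stable. Assumption III.1 is then a choice of state coordinates.

Put $A_\theta=\sqrt\gamma(A+B\theta^T)$, $\hat A=A_{\theta^\beta}$ and $\hat B=\sqrt\gamma B$. For $|z|=1$, define
$$g(z)=(zI-\hat A)^{-1}\hat B,\qquad \Pi(z)=g(z)^*Sg(z)+R\,|1+(\theta^\beta)^Tg(z)|^2>0 .$$
Let $\langle\cdot\rangle$ denote the mean over the unit circle.

**Theorem IV.6.** For this regulator, let Assumptions III.1 and III.2 hold, and suppose that $\theta^\beta$ is not optimal. Then Lemma IV.4 applies with $\lambda_-=-\min\Pi$ and $H_\lambda=\exp\langle\log(\Pi+\lambda)\rangle$. The actor equals the optimal gain at time $t_*$, and $J(\theta(t))\to-\infty$ as $t\uparrow t_\dagger$, where
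$$t_*=e^{-\langle\log\Pi\rangle}\ <\ t_\dagger=e^{-\langle\log(\Pi-\min\Pi)\rangle}\ <\ \infty .$$

*Proof.* The policy $\pi_\theta$ is admissible exactly when $A_\theta$ is Schur stable, and otherwise $J(\theta)=-\infty$. Since $S\succ0$ and $R>0$, formula (8) applies to every policy with finite cost, so the optimality in Lemma IV.4 at $\lambda=0$ is global. Steps 1 and 2 are the classical spectral factorization argument [17].

*Step 1: the path.* Write $u=\theta-\theta^\beta$. The characteristic polynomial of $A_\theta$ is $p_\theta=p_{\theta^\beta}\,(1-u^Tg)$. By controllability, $\theta\mapsto p_\theta$ is an affine bijection onto the real monic polynomials of degree $n$.

By the Fejér–Riesz theorem, a strictly positive even trigonometric polynomial of degree at most $n$ equals $H|p|^2$, where $H>0$ and $p$ is real and monic of degree $n$, with all zeros in the open unit disc. Apply this to $(\Pi+\lambda)|p_{\theta^\beta}|^2$ for $\lambda>\lambda_-$. We obtain $H_\lambda>0$ and an admissible $\vartheta_\lambda=\theta^\beta+u_\lambda$ with
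$$\Pi+\lambda=H_\lambda|1-u_\lambda^Tg|^2 . \tag{9}$$

The function $1-u_\lambda^Tg$ has no zeros or poles in $|z|\ge1$ and equals one at infinity. Write its logarithm as $\sum_{k\ge1}\ell_kz^{-k}$. By (9), $\log H_\lambda,\ell_1,\ell_2,\dots$ are the Fourier coefficients of $\log(\Pi+\lambda)$. This gives the formula for $H_\lambda$, and shows that $dH_\lambda/d\lambda>0$ and $H_\lambda/\lambda\to1$.

Each $\ell_k$ is smooth in $\lambda$ and tends to zero as $\lambda\to\infty$. Since $g=\sum_{k\ge1}\hat A^{k-1}\hat Bz^{-k}$, the numbers $u_\lambda^T\hat A^{k-1}\hat B$, $k\le n$, are polynomials in $\ell_1,\dots,\ell_n$ without constant term. By controllability, $u_\lambda$ is smooth and tends to zero.

*Step 2: identity (7).* Consider the quadratic form
$$\Gamma(s,\xi)=-2r^\lambda-H_\lambda(\xi-u_\lambda^Ts)^2+(\hat As+\hat B\xi)^TX(\hat As+\hat B\xi)-s^TXs .$$
Since $\hat A$ is stable, a Lyapunov equation gives a symmetric $X$, smooth in $\lambda$, with $\Gamma(s,0)\equiv0$. Then $\Gamma=2\xi\,y^Ts+\eta\xi^2$ for some $y$ and $\eta$.

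The Hermitian extension of $\Gamma$ vanishes at $(g(z),1)$, by (9) and $\hat Ag+\hat B=zg$. So $2\operatorname{Re}y^Tg+\eta=0$ on the circle. Its Fourier coefficients give $\eta=0$ and $y^T\hat A^k\hat B=0$ for all $k\ge0$, whence $y=0$. Thus $\Gamma\equiv0$. This is (7) with
$$V_\lambda(s)=-\tfrac12\Big(s^TXs+\tfrac\gamma{1-\gamma}\mathbb E[\omega^TX\omega]\Big).$$

*Step 3: every admissible $\theta$ lies in $\Theta$.* Let $w$ and $V=s^TXs+x_0$ solve (1) with zero reward. Up to a constant, $\mathbb E[\delta\mid s,\xi]$ equals
$$\Gamma(s,\xi)=(\hat As+\hat B\xi)^TX(\hat As+\hat B\xi)-s^TXs-(\xi-u^Ts)\,w^Ts .$$
The function $\mathbb E[\delta\mid s]$ lies in $\mathcal V$ and is orthogonal to $\mathcal V$, so $\Gamma(s,0)\equiv0$. Orthogonality to $s\xi$ removes the cross term. Hence $\Gamma=\eta\xi^2$.

Setting $s=0$ gives $\eta=\hat B^TX\hat B$. Setting $\xi=u^Ts$ gives $A_\theta^TXA_\theta-X=\eta uu^T$, so $X=-\eta\sum_{k\ge0}(A_\theta^T)^kuu^TA_\theta^k$. Combining the two,
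$$\eta\Big(1+\sum_{k\ge0}(u^TA_\theta^k\hat B)^2\Big)=0 .$$
Thus $\eta=0$, and in turn $X=0$, $w=0$ and $x_0=0$. All hypotheses of Lemma IV.4 now hold.

*Step 4: loss of stability.* If $\Pi$ were constant, Step 1 would give $u_0=0$, and $\theta^\beta$ would be optimal. So $\Pi-\min\Pi$ is real analytic and not identically zero, and its logarithm is integrable. Therefore $H_\lambda\downarrow1/t_\dagger>0$ as $\lambda\downarrow\lambda_-$.

Let $z_0$ minimize $\Pi$. By (9), $p_{\vartheta_\lambda}(z_0)\to0$. The parameters $\vartheta_\lambda$ are bounded, because their polynomials have all zeros in the unit disc. At every limit point, $A_\theta$ has the eigenvalue $z_0$, so $J=-\infty$ there. Fatou's lemma gives $J(\vartheta_\lambda)\to-\infty$. ∎

We now return to the network. For a stacked vector $x$, let $\bar x$ be the average of its blocks, and let $x_\perp=x-\mathbf 1\otimes\bar x$. Below, $K$ denotes constants that may change from line to line. The following estimate is standard [12].

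**Lemma IV.7.** Let $x(k+1)=(W_k\otimes I)(x(k)+\alpha_ky(k))$, where $y(k)$ is determined by $\mathcal F_k$ and $s_k$, and $\mathbb E|y(k)|^2\le L^2$. Then
$$\bar x(k+1)=\bar x(k)+\alpha_k\mathbb E[\bar y(k)\mid\mathcal F_k]+\zeta_k,$$
where the $\zeta_k$ are martingale differences. Over any finite or infinite horizon,
$$\sum_k\mathbb E\big[|x_\perp(k)|^2+|\zeta_k|^2\big]\le K\Big(|x_\perp(0)|^2+L^2\sum_k\alpha_k^2\Big).$$

*Proof.* Put $d_k=(\mathbb E|x_\perp(k)|^2)^{1/2}$. Since $W_k\mathbf 1=\mathbf 1$, Assumption II.2 gives $d_{k+1}\le\sqrt{\rho_W}(d_k+\alpha_kL)$. This bounds $\sum_kd_k^2$. Moreover,
$$\bar x(k+1)-\bar x(k)=\tfrac1N(\mathbf 1^TW_k\otimes I)(x_\perp(k)+\alpha_ky(k)).$$
Its conditional mean is $\alpha_k\mathbb E[\bar y(k)\mid\mathcal F_k]$, and its second moment is at most $(d_k+\alpha_kL)^2$. ∎

**Theorem IV.8.** Let $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Let $\mathcal E$ be the event that the critics are bounded and asymptotically solve their equations:
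$$\sup_k|w_i(k)|<\infty,\qquad M(\theta_i(k))w_i(k)-b_i+C_i\theta_i(k)\to0\quad\text{for all }i.$$
Almost surely on $\mathcal E$, the actors reach consensus and:

(a) if they converge, their limit satisfies $C\theta=b$;

(b) if Assumption III.1 holds and $b\ne0$, they are unbounded.

*Proof.* It suffices to work on the event that all $|w_i(k)|\le L$, for each integer $L$. Replacing $w_i(k)$ by zero whenever its norm exceeds $L$ does not change (2) on this event. Lemma IV.7 then shows that, almost surely, $\theta_\perp(k)\to0$, $\sum|\zeta_k|^2<\infty$, and $\sum\zeta_k$ converges. Also,
$$\bar\theta(k+1)-\bar\theta(k)=\alpha_kG\bar w(k)+\zeta_k.$$

(a) If $\bar\theta(k)\to\theta$, then $\sum\alpha_k\bar w(k)$ converges, while $M(\theta)\bar w(k)\to b-C\theta$. Since $\sum\alpha_k=\infty$, this limit is zero.

(b) Consider the event that $\bar\theta(k)$ is bounded. On it, $M(\bar\theta(k))\bar w(k)\to b$. Since $\Psi$ is quadratic with Jacobian $M$,
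$$\Psi(\bar\theta(k+1))-\Psi(\bar\theta(k))=\alpha_k(b+o(1))+M(\bar\theta(k))\zeta_k+O(\alpha_k^2+|\zeta_k|^2).$$
For each integer $L'$, the martingale $\sum_k\mathbf 1_{\{|\bar\theta(k)|\le L'\}}M(\bar\theta(k))\zeta_k$ is bounded in $L^2$ and converges almost surely. Summing gives $b^T\Psi(\bar\theta(k))\to\infty$, which contradicts boundedness. ∎

In case (b), the bounded iterates assumed in [1] are therefore incompatible with bounded, consistent critics. This case includes Theorems IV.5 and IV.6 whenever $\theta^\beta$ is not optimal, since $b=0$ would keep the actor at rest. Our last result shows that the stopping rule removes the difficulty.

**Theorem IV.9.** Let Assumptions III.1 and III.2 hold. Suppose that the clock of (3) first reaches one at a time $t_*$, with $\dot c(t_*)>0$. There is a problem-dependent constant $K$ such that, for $\varepsilon\in(0,1)$ and $T\ge K/\varepsilon$, the following holds with probability at least $1-\varepsilon$. Every agent in Algorithm 1 produces its output within $2t_*T$ rounds, and
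$$|\hat\theta_i-\theta(t_*)|^2\le\frac K{\varepsilon T}.$$
In the settings of Theorems IV.5 and IV.6, the hypothesis on the clock holds, and on the same event $J^*-J(\hat\theta_i)\le K/(\varepsilon T)$. Here $J^*$ is the optimal return over all policies.

*Proof.* Put $e=(\varepsilon T)^{-1/2}$, which we may take to be small. Choose $t_1\in(t_*,2t_*)$ and $\sigma>0$ such that $x(t)=(\theta(t),c(t))$ exists on $[0,t_1]$ and
$$\frac{c(t)-1}{t-t_*}\ge\sigma\quad\text{for }t\in[0,t_1],\ t\ne t_* . \tag{10}$$
Let $\mathcal K\subset\Theta$ be a compact neighborhood of $\theta([0,t_1])$.

The coefficients in (1) and (4) are polynomials in $\theta$ determined by finitely many moments. By Chebyshev's inequality, all the sample moments have error at most $Ke$ with probability at least $1-\varepsilon/2$. The system (1) is uniformly invertible on $\mathcal K$. Hence, on this event, $|\hat\chi_i-\chi_i|+|\hat h_i-h_i|\le Ke$ throughout $\mathcal K$. Condition on such a sample.

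Let $x_i(k)=(\theta_i(k),c_i(k))$. Temporarily set the increment of agent $j$ to zero when $\theta_j(k)\notin\mathcal K$. Lemma IV.7 applies for $k\le t_1T$, and its right side is at most $K/T$. By the inequalities of Markov and Doob, with probability at least $1-\varepsilon/2$,
$$\max_{k\le t_1T}\Big(|x_\perp(k)|+\Big|\sum_{l<k}\zeta_l\Big|\Big)\le Ke .$$

Put $\Delta_k=\max_i|x_i(k)-x(k/T)|$. The maps $\chi_i$ and $h_i$ are Lipschitz on $\mathcal K$, and the total discretization error is $O(1/T)$. So, as long as all earlier iterates lie in $\mathcal K$,
$$\Delta_k\le Ke+\frac KT\sum_{l<k}\Delta_l .$$
Gronwall's inequality gives $\Delta_k\le Ke$. For small $e$, induction shows that no iterate leaves $\mathcal K$, so the temporary modification is never used.

By (10), the output round $k_i$ of agent $i$ satisfies $|k_i/T-t_*|\le Ke$. Hence $|\hat\theta_i-\theta(t_*)|\le Ke$.

In the two special settings, Lemma IV.4(b) gives the hypothesis on the clock. Formula (8) at $\lambda=0$ gives $J^*-J(\theta)\le K|\theta-\theta(t_*)|^2$ near $\theta(t_*)$. ∎

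We close with a remark on scope. Exact optimality uses the fact that the curvature $H_\lambda$ in (7) is a scalar. For a regulator with several inputs it is generally a matrix. Theorems IV.2, IV.3 and IV.8 still apply to that case, but we do not claim that the actor meets the optimum or that the clock always reaches one.

## V. NUMERICAL EXAMPLE

The following example can be solved in closed form. Two agents share the scalar plant $s'=\frac58s+\frac54a+\omega$, with $\gamma=\frac{16}{25}$ and $\theta^\beta=0$. The noise variances are chosen so that $\mathbb Es^2=1$. Agent 1 pays for the state, $r_1=-\frac78s^2$, and agent 2 pays for the control, $r_2=-a^2$.

Equation (1) says that the coefficients of $s^2$ and $sa$ in $\mathbb E[\delta\mid s,a]$ vanish. This gives $\chi(\theta)=-7/(12-16\theta)$ and $h=1-2\chi$. Therefore
$$\theta(t)=\frac{3-\sqrt{9+14t}}4,\qquad c(t)=t-2\theta(t).$$
The cost of a gain $\theta$, divided by the optimal cost, is $(\frac78+\theta^2)/(1-(\frac12+\theta)^2)$.

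| $t$ | $0$ | $t_*=1/2$ | $8/7$ | $20/7$ | $t_\dagger=36/7$ |
|---|---|---|---|---|---|
| $\theta(t)$ | $0$ | $-1/4$ | $-1/2$ | $-1$ | $-3/2$ |
| clock | $0$ | $1$ | $15/7$ | $34/7$ | $57/7$ |
| relative cost | $7/6$ | $1$ | $9/8$ | $5/2$ | $\infty$ |

The actor crosses the optimum at three quarters of its initial speed. Moreover, $\chi_2\equiv0$, so the agent that pays for the control has no influence on the trajectory. Its task enters only through the clock.

The experiment in [1] shows returns that decline during training, which is attributed there to variance. The example shows that such a decline can occur with no sampling noise. That experiment does not satisfy our assumptions, so we do not claim that the cause is the same.

## VI. CONCLUSIONS

Under a fixed behavior policy, compatible TD critics do not in general make the optimal policy stationary. With an exact baseline, an actor that moves at all has no stationary point. For two classes of control problems, we showed that its trajectory nevertheless contains the global optimum, and that one scalar consensus variable detects when it is reached. For these problems the actor step sizes should sum to the finite value $t_*$ rather than to infinity.
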